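# Next-free Navigation along Arbitrary Tuples in Data Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logics on multi-attributed data words typically become undecidable when they can follow a tuple of data values through a word. The known remedy confines tuples to a tree order and navigation to one direction, and it leaves satisfiability Ackermann-hard. We show that over finite words neither restriction is needed if the temporal operators are insensitive to stuttering. The logic TD-LTL has until and since along arbitrary tuples, but no next or previous operators and no offsets. Its satisfiability problem over finite words is 3ExpTime-complete, and 2ExpTime-complete for every fixed bound $m\ge2$ on the length of tuples. The same holds over infinite words for the fragment that navigates along data only into the future. Restoring any one of the omitted operators makes these problems undecidable. The upper bounds rest on a decision procedure for data automata that have one stuttering class automaton for every set of attributes.

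## 1 Introduction

An event in a concurrent or object-oriented system usually involves several entities at once, such as a user, a session and a file. An execution is then a multi-attributed data word, and many requirements concern the events that a particular *combination* of entities have in common.

Kara, Schwentick and Zeume [16] introduced BD-LTL, which navigates along the occurrences of one data value. They proved it decidable and showed that navigation along pairs is undecidable. Decker, Habermehl, Leucker and Thoma [5] asked how much tuple navigation can be recovered. Their logic ND-LTL admits only tuples that are paths in a tree order on the attributes. It is still undecidable. Its fragments that navigate along data in just one direction are decidable over finite words, but Ackermann-hard.

We restrict the temporal operators instead of the tuples. Specifications of asynchronous systems are commonly written without the next operator, so that they do not depend on the granularity of steps [18]. Under this discipline, the tuples need no restriction at all.

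**Contributions.** We define *tuple data LTL* (TD-LTL). It binds any tuple of current values and evaluates until and since formulae along the positions that carry them. Tuples may overlap arbitrarily, and values may move between attributes. The *width* of a formula is the length of its longest tuple. The fragment TD-LTL⁺ has no since operator along data.

Our main result (Theorem 4) is that satisfiability of TD-LTL over finite words, and of TD-LTL⁺ over infinite words, is 3ExpTime-complete. For each fixed bound $m\geq2$ on the width it is 2ExpTime-complete. Adding a global or local next or previous operator, or the offset 1 of BD-LTL, gives undecidability (Theorem 2). Satisfiability of full TD-LTL over infinite words remains open.

| Logic | Tuples | Directions along data | Next, offsets | Finite satisfiability |
|---|---|---|---|---|
| BD-LTL with tuples [16] | arbitrary | both | yes | undecidable |
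| ND-LTL [5] | tree order | both | yes | undecidable |
| ND-LTL⁺, ND-LTL⁻ [5] | tree order | one | yes | decidable, Ackermann-hard |
| TD-LTL | arbitrary | both | no | 3ExpTime-complete |

We translate formulae into *tuple automata*, which generalise nested data automata, and decide emptiness when their class automata allow stuttering (Theorem 3). Each class string is abstracted to a *sketch* of bounded size. The difficulty is to get back from sketches to a word. Completing one class string inserts events into other classes, which must then be completed in turn, and this could require infinitely many points of time in a bounded interval. The key step is a family of rescalings of time that is closed under all the insertions needed (Lemma 3).

**Related Work.** Pairs cause undecidability already in the future-only logic of repeating values [7]. Later positive results retain a hierarchy on the data. Nested class memory automata have decidable emptiness without local acceptance [4]. Freeze LTL with ordered attributes is decidable over finite words exactly for tree-like orders, where it is $\mathbf F_{\varepsilon_0}$-complete [6]. Its complexity at each depth is determined in [1].

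Two-variable logic with nested data, order and successor is undecidable [2]. Without successor, its finite satisfiability problem is NExpTime-complete, but two independent hierarchies are undecidable [13]. A similar boundary holds for the guarded fragment with equivalences [12]. These logics have no until operator, although they can refer to positions with *different* values, for which TD-LTL has no operator. Monodic first-order temporal logics allow only one free variable under a temporal operator [15]. We know of no earlier decidability result for until along arbitrary overlapping tuples.

Closest in spirit is Figueira's two-way logic on single data values, which is decidable because its navigation is reflexive [10]. Removing next does not help in general, as the lower bounds for Freeze LTL survive it [11].

Several ingredients of our proof have precedents. Duplicating events is the copycat argument of parameterised verification (see, e.g., [9]). Summarising a cycle by its alphabet is familiar from the study of $\Sigma_2$-definable languages [20]. The game in Section 4.4 adapts the treatment of integer constraints on trees in [17, 8].

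**Example.** Let the attributes $u,s,f$ identify a user, a session and a file. A read requires an unrevoked grant for this user and file, and an open login of this user in this session. The session must later close the file, and a deleted file is never read. Writing the attributes to be followed as subscripts, we obtain

$$\mathsf G\big(\mathit{read}\to(\neg\mathit{revoke}\ \mathsf S_{u,f}\ \mathit{grant})\land(\neg\mathit{logout}\ \mathsf S_{u,s}\ \mathit{login})\land(\top\ \mathsf U_{s,f}\ \mathit{close})\land\neg(\top\ \mathsf S_f\ \mathit{delete})\big).$$

This formula uses both directions, and no tree order has all three pairs as paths. Theorem 4 decides consistency and entailment of such policies over finite executions.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and fix a countably infinite set $\Delta$ of data values.

**Data Words.** A *data word* over a finite alphabet $\Sigma$ and a finite non-empty set $A$ of attributes is a non-empty, finite or infinite sequence $w=(a_0,\mathbf d_0)(a_1,\mathbf d_1)\dots$ with $a_i\in\Sigma$ and $\mathbf d_i\in\Delta^A$. For $P\subseteq A$ and $\mathbf c\in\Delta^P$, the *class* of $\mathbf c$ consists of the positions $i$ with $\mathbf d_i|_P=\mathbf c$. Their letters form the *class string* of $\mathbf c$.

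**Letter Graphs.** A *letter graph* $G=(\Gamma,\to,I,F,\mathcal B)$ is a directed graph on a finite alphabet $\Gamma$, with sets $I,F\subseteq\Gamma$ and a family $\mathcal B$ of subsets of $\Gamma$. It accepts a non-empty word if the word is a walk that starts in $I$ and either ends in $F$, or is infinite and visits every set in $\mathcal B$ infinitely often. If $\to$ is reflexive, acceptance is preserved when each letter of a word is repeated finitely often.

**Guarded Formulae and Games.** We use two known results.

* Every satisfiable sentence of the guarded fragment has a finite model [14]. In this fragment of first-order logic, quantifiers occur as $\exists\bar y(\alpha\land\chi)$ or $\forall\bar y(\alpha\to\chi)$, where the atom $\alpha$ contains all free variables of $\chi$.
* Consider a game on a graph of size $N$ in which the plays won by one player are recognised by a nondeterministic Büchi automaton with $s$ states. The winner has a finite-memory winning strategy and can be computed in time $(2N)^{s^{O(1)}}$. This follows by determinisation [19] and solving a parity game [21].

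## 3 Navigation along Tuples in TD-LTL

Let $\Sigma=2^{AP}$ for a finite set $AP$ of propositions. *Position formulae* $\varphi$ and *class formulae* $\psi$ are given by

$$\begin{aligned}
\varphi&::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf S\,\varphi\mid\mathsf C_{x_1\dots x_r}\psi,\\
\psi&::=@_jx\mid\neg\psi\mid\psi\land\psi\mid\psi\,\mathsf U^=\psi\mid\psi\,\mathsf S^=\psi\mid\varphi.
\end{aligned}$$

Here $p\in AP$, $r\ge1$ and $x,x_1,\dots,x_r\in A$. The index $j$ is at most the length $r$ of the nearest enclosing quantifier.

The operators $\mathsf U$ and $\mathsf S$ have their usual non-strict meaning, and $\mathsf F,\mathsf G$ are the usual abbreviations. A position *carries* $\delta\in\Delta^r$ if every entry of $\delta$ is the value of one of its attributes. We define

* $(w,i)\models\mathsf C_{x_1\dots x_r}\psi$ if $(w,i,\delta)\models\psi$ for $\delta=(\mathbf d_i(x_1),\dots,\mathbf d_i(x_r))$;
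* $(w,i,\delta)\models\varphi$ if $(w,i)\models\varphi$;
* $(w,i,\delta)\models@_jx$ if $\mathbf d_i(x)=\delta_j$;
* $(w,i,\delta)\models\psi_1\mathsf U^=\psi_2$ if some position $h\ge i$ carrying $\delta$ has $(w,h,\delta)\models\psi_2$, and every position $h'\in[i,h)$ carrying $\delta$ has $(w,h',\delta)\models\psi_1$.

The operator $\mathsf S^=$ is symmetric. A word $w$ is a model of $\varphi$ if $(w,0)\models\varphi$. Repeating positions, with their data, does not affect truth.

**Definition 1 (TD-LTL).** TD-LTL is the set of position formulae, and TD-LTL⁺ is its fragment without $\mathsf S^=$. The *width* of a formula is the largest length of a quantifier in it. The set $A$ is part of the input to the satisfiability problem.

The formula $(\theta\to\psi_1)\mathsf U^=(\theta\land\psi_2)$ skips the positions that violate $\theta$. Taking $\theta=\bigwedge_j@_jx_j$ under $\mathsf C_{\bar x}$ gives an operator $\mathsf U_{\bar x}$ that follows the positions agreeing with the current one on $\bar x$. We obtain $\mathsf S_{\bar x}$ in the same way.

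A whole formula can be *relativised* to the positions that agree with the current one on a tuple $\bar y$. We append $\bar y$ to every quantifier, skip the other positions, and replace $\mathsf U,\mathsf S$ by $\mathsf U_{\bar y},\mathsf S_{\bar y}$.

Skipping also embeds ND-LTL without next and previous operators, and with all offsets zero. Its quantifier for $x$ binds the path from the root to $x$, and $\theta$ says that some path of attributes holds the bound vector.

For the lower bounds, fix a proposition $b$ and call a maximal factor on which $b$ is constant a *segment*. The formula

$$\big(b\land(b\ \mathsf U\ (\neg b\land\varphi))\big)\lor\big(\neg b\land(\neg b\ \mathsf U\ (b\land\varphi))\big)\tag{1}$$

evaluates $\varphi$ at the start of the next segment. We can also require a proposition to be constant on each segment. Segments can therefore play the role of positions in ordinary LTL.

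**Theorem 1 (Hardness).** *Over both finite and infinite words, satisfiability of TD-LTL⁺ is 3ExpTime-hard. It is 2ExpTime-hard for formulae of width two with two attributes.*

*Proof.* A *ruler of length $L$* is a formula without past operators that has a model with $L$ positions and whose models all have exactly $L$ segments. An $n$-bit counter on segments gives a ruler of length $2^n$ that does not mention data.

For a longer ruler, suppose that two attributes $z_0,z_1$ hold the same two distinct values everywhere. We discharge this assumption at the end by relativising the whole formula to $(z_0,z_1)$ and requiring their values to differ. Let the counter run cyclically, and let a proposition record the parity of the current round. Add attributes $q_1,\dots,q_n$, where $q_j$ equals $z_0$ or $z_1$ according to the $j$-th counter bit. Now $\mathsf U_{q_1\dots q_n}$ follows the positions with the current counter value.

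Give each segment a digit and a carry, so that a round spells a number with $2^n$ binary digits. Carries are propagated by (1). The updated digit is checked at the first later position with the same counter value and the opposite round parity. Counting from zero to the maximum gives a polynomial-size ruler of length $2^{n+2^n}$.

By [3], it suffices to simulate an alternating Turing machine whose configurations have length $L$ and whose computations all halt. Let the first symbol of a configuration be its state. There are letter-to-letter transducers $T_1,T_2$ of polynomial size for the two successor relations, and $T_0$ relating every word to the initial configuration of the same length.

Add attributes $x,y$ and a proposition *start*. Label each position with a transducer transition. The position *assigns* the input symbol of this transition to its $x$-value and the output symbol to its $y$-value. We require the following.

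1. The word satisfies the ruler. Its first position is a start position using $T_0$.
2. From any start position onwards, the positions agreeing with it on $x$ and $y$ satisfy the ruler. Their transitions are constant on segments and spell an accepting transducer run.
3. If a value is assigned a symbol, it is assigned no other symbol until $b$ changes along the positions carrying it.
4. At a start position, the output state is not rejecting. If it is existential (universal), then for one (each) $i\in\{1,2\}$ the $y$-value occurs, there or later, as the $x$-value of a start position using $T_i$.

These conditions have polynomial size. With the short ruler their width is two.

In a model, each subword in condition 2 has as many segments as the entire word. Its $j$-th segment therefore lies in the $j$-th segment of the word. By condition 3, each value at a start position denotes a single word of length $L$. Conditions 1, 2 and 4 then give an accepting computation tree.

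Conversely, take an accepting tree and add a dummy parent above its root. Give each node its own value. Replace the $j$-th position of the ruler's $L$-position model by one position for each edge, in top-down order, describing cell $j$ of parent and child. Mark the first segment with *start*. This is a finite model, and repeating its last position forever gives an infinite one. ∎

BD-LTL has further operators. The operators $\mathsf X,\mathsf Y$ move to the next and previous position, and $\mathsf X^=,\mathsf Y^=$ to the next and previous occurrence of a single bound value. The offset quantifier $\mathsf C^1_x$ binds a value and moves one position forward. None of them can be added.

**Theorem 2 (Undecidability).** *Satisfiability of TD-LTL⁺ extended by any one of $\mathsf X$, $\mathsf Y$, $\mathsf X^=$, $\mathsf Y^=$, $\mathsf C^1_x$ is undecidable over both finite and infinite words, already at width three.*

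*Proof.* The following problem is undecidable. Given a finite set of tiles, relations $H,V$ on it and subsets $T_{\rm in},T_{\rm row},T_{\rm fin}$, are there tiles $t_0,\dots,t_N$ and $n\in[N]$ such that

* $t_0\in T_{\rm in}$, $t_N\in T_{\rm fin}$, and $t_i\in T_{\rm row}$ exactly for $i<n$;
* $(t_i,t_{i+1})\in H$ for $i<N$, and $(t_{i-n},t_i)\in V$ for $i\ge n$?

Indeed, write the configurations of a Turing machine one after another, padded to a common length $n$, and use windows of three symbols as tiles.

Call a word *alternating* if all its segments have length one. On such words, (1) and its mirror image define $\mathsf X$ and $\mathsf Y$. We first describe a formula for finite alternating words with attributes $l,r,l',r'$.

The word consists of *rounds*, each a $b$-position followed by a $\neg b$-position. Round $i$ is labelled $t_i$. All tiling conditions except the one on $V$ are expressible without data, and we can mark round $n$.

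A value in attribute $r$ has *role* 1 at a $b$-position and role 2 otherwise. A value in $l$ has role 3 at a $b$-position and role 4 otherwise. We require:

1. The values of $l$ and $r$ differ. A value that has a role had no larger role earlier.
2. Except at the first position, a value with role 3 had role 2 earlier.
3. The pair $(l,r)$ at a $\neg b$-position occurred as $(l,r)$ at an earlier $b$-position.

We claim that both positions of round $i$ have $(l,r)=(z_i,z_{i+1})$, for pairwise distinct values $z_0,z_1,\dots$. This is clear for round 0. Before round $i>0$, the values $z_0,\dots,z_{i-1}$ have reached role 4, the value $z_i$ has reached role 2, and no other value has had a role. The next position must thus have $l=z_i$ and a new value $r=z_{i+1}$. By condition 3, the position after it has $(z_h,z_{h+1})$ for some $h\le i$. As $z_0,\dots,z_i$ have all had role 3, condition 1 forces $h=i$.

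At the $b$-position of each round $i\ge n$ we further require:

4. The current $(l',r')$ occurs as $(l,r)$ at a present or past $b$-position with a tile $t$ such that $(t,t_i)\in V$. If $i=n$, this is the first position.
5. If $i>n$, the current $(l,l')$ occurs as $(r,r')$ at a present or past $b$-position.

The position in condition 5 belongs to round $i-1$. By induction, $(l',r')=(z_{i-n},z_{i-n+1})$ in round $i$, so condition 4 checks $(t_{i-n},t_i)\in V$. Conversely, these values turn any tiling into a model.

The formula has width two and navigates along data only into the past. Mirror it and evaluate it at the end of a finite prefix, marked by a new proposition, skipping all positions outside that prefix. The resulting TD-LTL⁺ formula has finite and infinite alternating models if a tiling exists, and no alternating model otherwise.

Each of $\mathsf X,\mathsf Y,\mathsf C^1_x$ can express alternation. For $\mathsf X^=$ or $\mathsf Y^=$, relativise the formula to a new attribute $o$. Require that the first value of $o$ is carried only by positions that hold it in $o$, and that $b$ alternates along these positions. ∎

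## 4 Emptiness of Stuttering Tuple Automata

We now introduce the automata behind the upper bounds. We first relax words to *schedules*, in which events can be simultaneous. We then abstract schedules by sketches, show that the abstraction preserves emptiness, and decide it by a game.

### 4.1 Tuple Automata and Schedules

**Definition 2 (Tuple automaton).** A *tuple automaton* $\mathcal D=(G_P)_{P\subseteq[k]}$ consists of letter graphs over a common alphabet $\Gamma$. It accepts a data word over $\Gamma$ with attributes $[k]$ if, for all $P$, the graph $G_P$ accepts every non-empty class string of a valuation in $\Delta^P$. It is *stuttering* if all graphs are reflexive. It is *suffix-closed* if all letters are initial in $G_P$ whenever $P\ne\emptyset$.

**Theorem 3.** *Emptiness of stuttering tuple automata over finite words, and of suffix-closed stuttering tuple automata over infinite words, is decidable in time $2^{(2^k|\Gamma|)^{O(k)}}$.*

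For the rest of this section, fix a stuttering tuple automaton $\mathcal D$ with $\Gamma=[n]$.

A *timed word* is a subset of $\mathbb N\times\Gamma$ with at most one letter at each time. We read it in order of time. A *schedule* is a non-empty set $M$ of *events* $(t,a,\mathbf d)\in\mathbb N\times\Gamma\times\Delta^{[k]}$. It may have infinitely many events at one time. Its *keys* are the restrictions $\mathbf c=\mathbf d|_P$ of the valuations of its events. Such a key has *size* $|P|$ and *trace*

$$u_{\mathbf c}=\{(t,a)\mid(t,a,\mathbf d)\in M\text{ for some }\mathbf d\text{ with }\mathbf d|_P=\mathbf c\}.$$

The key is *accepted* if its trace is a timed word accepted by $G_P$. The schedule is *accepting* if all its keys are accepted. Values of different attributes are never compared, so we assume that no value occurs in two attributes.

**Lemma 1.** *$\mathcal D$ accepts a finite word iff it has an accepting schedule in which $u_\emptyset$ is finite. If $\mathcal D$ is suffix-closed, it accepts an infinite word iff it has an accepting schedule in which $u_\emptyset$ is infinite.*

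*Proof.* An accepted word gives a schedule whose times are its positions. Conversely, let $M$ be accepting. All events at time $t$ have the same letter $a_t$, because $u_\emptyset$ is a timed word.

Suppose that the set $T$ of times of $M$ is finite. Take a $k$-ary predicate $E_t$ for each $t\in T$. For $U\subseteq T$, let $\chi_{P,U}$ say that $\exists(x_i)_{i\notin P}\,E_t(\bar x)$ holds exactly for $t\in U$. Let $\mathcal U_P$ contain the sets $U$ for which $G_P$ accepts $(a_t)_{t\in U}$. The sentence

$$\bigwedge_{t\in T}\Big(\exists\bar x\,E_t(\bar x)\ \land\ \forall\bar x\big(E_t(\bar x)\to\bigwedge_{P\subseteq[k]}\ \bigvee_{U\in\mathcal U_P}\chi_{P,U}\big)\Big)$$

is guarded and is satisfied by $M$. So it has a finite model. List the pairs $(a_t,\mathbf d)$ for which $E_t(\mathbf d)$ holds in that model, by increasing $t$. Every non-empty class string arises from an accepted word by repeating letters, and is therefore accepted.

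Now suppose that $T$ is infinite and $\mathcal D$ is suffix-closed. We select events by increasing time $t$. Consider the empty key and all keys of events selected before $t$. For each of them whose trace has a letter at $t$, select one event at $t$ with that key. Only finitely many events are selected at each time, so they can be listed as an infinite word. Up to repetitions, its letters spell $u_\emptyset$, and each of its other non-empty class strings is a suffix of the corresponding trace. Hence it is accepted. ∎

### 4.2 Sketches

**Definition 3 (Sketch).** A *sketch* $\sigma$ for a reflexive letter graph $G$ consists of

* *landmarks* $(t_1,a_1),\dots,(t_\ell,a_\ell)$, where $t_1<\dots<t_\ell$ and $a_1\dots a_\ell$ is a walk starting in $I$;
* a partition of the landmarks into consecutive *blocks*, each beginning and ending with the same letter;
* a flag *closed* or *open*. If $\sigma$ is closed, then $a_\ell\in F$. If it is open, the letters of the last block meet every set in $\mathcal B$.

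The sketch *admits* a pair $(t,a)$ in three cases.

1. The pair is a landmark.
2. We have $t_i<t<t_{i+1}$, where landmarks $i$ and $i+1$ lie in one block and $a_i=a_{i+1}$. Moreover, $a$ lies on a closed walk through $a_i$, each letter of which occurs in this block both among the landmarks up to $i$ and among those from $i+1$ on.
3. The sketch is open, $t>t_\ell$, and $a$ occurs in the last block.

A set $u\subseteq\mathbb N\times\Gamma$ *fits* $\sigma$ if it contains all landmarks and only admitted pairs. It need not be a walk. However, the letters admitted in one gap by case 2 induce a strongly connected subgraph containing $a_i$. The letters in case 3 also induce a strongly connected subgraph.

A block is *proper* if it has at least two landmarks. The *zone* $Z(\sigma)$ is the union of the closed time intervals spanned by proper blocks. If $\sigma$ is open, the zone also contains all times from the start of the last block onwards.

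**Lemma 2.** *Let $G$ accept the timed word $u$, and let $N\subseteq\mathbb N$ be finite. Then $u$ fits a sketch $\sigma$ with $Z(\sigma)\cap N=\emptyset$ and at most $9n^3(|N|+1)$ landmarks.*

*Proof.* A finite word can be cut into at most $n$ factors that each begin and end with the same letter: cut after the last occurrence of the first letter, and repeat. We call this *greedy cutting*.

We first choose factors of $u$ that will become the blocks. If $u$ is infinite, choose a last factor that lies after $N$ and after all letters that occur only finitely often. Let it contain every recurring letter, and begin and end with the same letter. Now consider the part of $u$ before that factor, or all of $u$ if it is finite. Each pair with a time in $N$ becomes a factor on its own. The times in $N$ divide the rest into at most $|N|+1$ pieces, which we cut greedily.

In each factor, mark the first and the last occurrence of every letter. Then cut each maximal unmarked stretch greedily, and mark both ends of each resulting part. This marks at most $4n^2$ pairs per factor. The marked pairs are the landmarks, and the sketch is open iff $u$ is infinite.

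Consecutive landmarks are either adjacent in $u$ or the two ends of one part, so their letters form a walk. A part is a closed walk. Each of its letters has its first occurrence in the factor before the part and its last occurrence after it. Hence its inner pairs are admitted by case 2. Pairs after the last block are admitted by case 3. The zone avoids $N$ by construction. The number of landmarks is at most $|N|+4n^2((|N|+1)n+1)\le9n^3(|N|+1)$. ∎

**Definition 4 (Solution).** Let $0\le j\le k+1$. A *$j$-solution* is a schedule together with a sketch $\sigma_{\mathbf c}$ for $G_P$ for each key $\mathbf c\in\Delta^P$ of size less than $j$, such that

* every key of size at least $j$ is accepted;
* for every other key $\mathbf c$, the trace $u_{\mathbf c}$ fits $\sigma_{\mathbf c}$, and $Z(\sigma_{\mathbf c})$ contains no landmark time of a proper restriction of $\mathbf c$.

A 0-solution is just an accepting schedule. Given one, apply Lemma 2 to its keys in order of increasing size, taking for $N$ the landmark times of all proper restrictions. A key has fewer than $2^k$ of these. We obtain a $(k+1)$-solution in which each sketch has at most

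$$\lambda=(9\cdot2^kn^3)^{k+1}$$

landmarks.

### 4.3 From Sketches to Schedules

We next show that every $(k+1)$-solution yields an accepting schedule. Put $f(\ell)=n^2\,4^\ell\,\ell!$. Then $f(\ell)=4\ell f(\ell-1)$ and $f(\ell+\ell')\ge f(\ell)+f(\ell')$ for $\ell,\ell'\ge1$. An *expansion* is a map $e:\mathbb N\to\mathbb N$ with

$$e(i)-e(h)\ge f(i-h)\qquad\text{for all }h<i.$$

For example, $i\mapsto f(i+1)$ is an expansion. We apply expansions to traces and sketches by applying them to all times.

The next lemma makes room for two consecutive copies of an interval. Both copies are again given by expansions for the *same* function $f$, so the lemma can be applied indefinitely without running out of room.

**Lemma 3 (Doubling).** *Let $e$ be an expansion and $1\le s\le s'$. There are expansions $e^-\le e\le e^+$ that agree with $e$ outside $[s,s']$ and satisfy:*

1. *$e(i)\in\{e^-(i),e^+(i)\}$ for all $i$.*
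2. *$e^-(s')+f(1)\le e^+(s)$.*
3. *If $e^-(i)\le t\le e^+(i)$, then the map that equals $e^-$ below $i$, sends $i$ to $t$, and equals $e^+$ above $i$ is an expansion.*

*Proof.* Let $\alpha=s-1$, $\beta=s'+1$, $\ell=\beta-\alpha$ and $D=e(\beta)-e(\alpha)\geq f(\ell)$. Choose $g\in[\alpha,\beta)$ with $e(g+1)-e(g)\ge D/\ell$. Define

$$\begin{aligned}
e^-(i)&=\max_{h\le g}\big(e(h)+f(i-h)\big)&&\text{for }g<i<\beta,\\
e^+(i)&=\min_{h>g}\big(e(h)-f(h-i)\big)&&\text{for }\alpha<i\le g.
\end{aligned}$$

Let both maps equal $e$ elsewhere. Since $e$ is an expansion, $e^-\le e\le e^+$. Property 1 is immediate.

We check $e^-(i)-e^-(h)\ge f(i-h)$ for $h<i$. If $i\notin(g,\beta)$, this follows from $e^-(i)=e(i)$ and $e^-(h)\le e(h)$. If $h\le g<i<\beta$, it holds by definition. If $g<h<i<\beta$, let $h_0$ attain the maximum defining $e^-(h)$, and use $f(i-h_0)\ge f(h-h_0)+f(i-h)$. The argument for $e^+$ is symmetric.

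For property 2 we claim that $e^-(s')\le e(g)+D/(4\ell)$. This is trivial if $g=s'$. Otherwise, consider each $h\le g$ in the maximum. If $h\ge\alpha$, then $e(h)\le e(g)$ and $f(s'-h)\le f(\ell-1)\le D/(4\ell)$. If $h<\alpha$, then

$$f(s'-h)=\frac{f(\beta-h)}{4(\beta-h)}\le\frac{e(\beta)-e(h)}{4\ell}\le\frac D{4\ell}+e(\alpha)-e(h),$$

and $e(\alpha)\le e(g)$. This proves the claim. Symmetrically, $e^+(s)\ge e(g+1)-D/(4\ell)$. Hence

$$e^+(s)-e^-(s')\ge\frac D{2\ell}\ge2f(\ell-1)\ge f(1).$$

For property 3, call the map $e'$ and note that $e^-\le e'\le e^+$. Let $h<h'$. If $h<i$, then $e'(h')-e'(h)\ge e^-(h')-e^-(h)$. If $h\ge i$, then $e'(h')-e'(h)\ge e^+(h')-e^+(h)$. ∎

Using this lemma, we can complete a trace by superimposing shifted copies of itself.

**Lemma 4 (Filling).** *Let $u$ be a timed word with positive even times that fits a sketch $\sigma$ for $G$, and let $e$ be an expansion. There is a countable set $E\ni e$ of expansions, all agreeing with $e$ outside $Z(\sigma)$, such that $\bigcup_{e'\in E}e'(u)$ is a timed word accepted by $G$.*

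*Proof.* For each proper block $B$, apply Lemma 3 to $e$ and the interval $[s,s']$ spanned by $B$. This gives $e_B^-$ and $e_B^+$. Put

$$v_0=e(u)\cup\bigcup_B\big(e_B^-(u)\cup e_B^+(u)\big).$$

The two images of $[s,s']$ lie in the open interval $(e(s-1),e(s'+1))$. These intervals are disjoint for different blocks, because the times of $u$ are even. By properties 1 and 2, $v_0$ spells $u$ with the factor spanned by each proper block written twice. Consecutive times of $v_0$ are at least $f(1)=4n^2$ apart.

We extend $v_0$ to an accepted timed word $v$ by inserting *fillers*. Nothing is needed between consecutive blocks, or between consecutive landmarks with an empty gap. Nothing is needed between the two copies of a block either, since its first and last letters coincide and $G$ is reflexive.

In a non-empty gap of a block, all letters, including those of the two landmarks, belong to the strongly connected set from case 2. In both copies, join consecutive letters of the gap by paths within this set.

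If $\sigma$ is open, let $\Gamma_\infty$ be the set of letters of the last block. From the end of the last copy of that block onwards, join consecutive letters of $v_0$ by walks within $\Gamma_\infty$ that visit all of $\Gamma_\infty$. If $v_0$ is finite, continue with such walks forever.

Each connecting walk needs fewer than $n^2$ fillers, so there is room for it. The resulting word $v$ is accepted by $G$.

It remains to find, for each filler $(t,a)$, an expansion $e'$ that agrees with $e$ outside $Z(\sigma)$ and has $(t,a)\in e'(u)\subseteq v$. These expansions, together with $e$ and all $e_B^\pm$, form $E$.

Suppose that the filler lies in the first copy of a block $B$ spanning $[s,s']$. By case 2, $B$ has a landmark $(i,a)$ before the gap in question. Thus

$$e_B^-(i)\le t\le e_B^-(s')\le e_B^+(s)\le e_B^+(i).$$

If the filler lies in the second copy, take a landmark $(i,a)$ of $B$ after the gap. Then $e_B^-(i)\le e_B^-(s')\le e_B^+(s)\le t\le e_B^+(i)$. In both cases, property 3 gives an expansion $e'$ with $e'(i)=t$ and $e'(u)\subseteq v_0\cup\{(t,a)\}$.

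Suppose finally that the filler lies after the last copy of the last block. Take a landmark $(i,a)$ of that block. Let $e'$ agree with $e$ below $i$, and put $e'(i)=t\ge e(i)$. Choose $e'(i+1),e'(i+2),\dots$ successively, each large enough for $e'$ to be an expansion. Whenever $(h,a')\in u$ with $h>i$, choose $e'(h)$ so that $(e'(h),a')\in v$. This is possible because $a'\in\Gamma_\infty$ occurs infinitely often in $v$. ∎

**Lemma 5.** *For $0\le j\le k$, if there is a $(j+1)$-solution, then there is a $j$-solution.*

*Proof.* Let $M$ be a $(j+1)$-solution. In all events and landmarks, replace $(t,a)$ by $(2(nt+a),a)$. This preserves strict inequalities between times, so we still have a $(j+1)$-solution. Now all times are positive and even, and all traces are timed words.

We build a countable tree of copies of $M$. Each node $\nu$ has an expansion $e_\nu$ and an injective renaming $\rho_\nu$ of the values of $M$. At the root they are arbitrary. Every other node is *attached along* a key of $M$ of size $j$.

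Given a node $\nu$, consider each key $\mathbf c$ of $M$ of size $j$, except the one along which $\nu$ itself is attached. Apply Lemma 4 to $u_{\mathbf c}$, $\sigma_{\mathbf c}$ and $e_\nu$. For each resulting expansion $e'\ne e_\nu$, attach a child along $\mathbf c$ with expansion $e'$. Its renaming agrees with $\rho_\nu$ on the values of $\mathbf c$ and uses fresh values elsewhere. Let

$$M'=\{(e_\nu(t),a,\rho_\nu\circ\mathbf d)\mid\nu\text{ a node},\ (t,a,\mathbf d)\in M\}.$$

Consider a key $\mathbf c'=\rho_\nu\circ\mathbf c$ of $M'$. The nodes whose copies contain all values of $\mathbf c'$ form a connected subtree $W$. Every edge of $W$ is an attachment along a key that extends $\mathbf c$. The trace of $\mathbf c'$ is $\bigcup_{\mu\in W}e_\mu(u_{\mathbf c})$. There are three cases.

* *The size of $\mathbf c$ exceeds $j$.* Then $W$ is a single node. The trace spells the same word as $u_{\mathbf c}$, so $\mathbf c'$ is accepted.
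* *The size is $j$.* Then $W$ consists of one node not attached along $\mathbf c$ and all its children along $\mathbf c$. The key is accepted by Lemma 4.
* *The size is less than $j$.* The expansions at the ends of an edge of $W$ differ only in the zone of a proper extension of $\mathbf c$. By Definition 4 they agree on the landmark times of $\sigma_{\mathbf c}$. Hence $e_\mu(\sigma_{\mathbf c})$ is the same sketch for all $\mu\in W$, and we assign it to $\mathbf c'$. Expansions are strictly increasing, so every $e_\mu(u_{\mathbf c})$ fits this sketch. So does their union.

In the last case, the sketches of $\mathbf c'$ and of all its restrictions are images under the single expansion $e_\nu$. The condition on zones is therefore preserved, and $M'$ is a $j$-solution. ∎

### 4.4 Deciding the Existence of a Solution

A *bag* $\beta$ consists of a pair $(t,a)$ and, for each $P\subseteq[k]$, a sketch $\sigma_P$ for $G_P$ with at most $\lambda$ landmarks. Let $T(\beta)$ contain $t$ and all landmark times. It has at most $K=2^k\lambda+1$ elements. We require that

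* every $\sigma_P$ admits $(t,a)$;
* $Z(\sigma_P)$ contains no landmark time of $\sigma_R$ for $R\subsetneq P$;
* the least element of $T(\beta)$ is a landmark time of $\sigma_\emptyset$.

A *request* of $\beta$ is a pair $(P,t')$, where $t'$ is a landmark time of $\sigma_P$. Its *interface* is the set of landmark times of all $\sigma_R$ with $R\subseteq P$. An *answer* is a bag whose pair has time $t'$ and which has the same sketches as $\beta$ for all $R\subseteq P$. A *witness tree* is a tree of bags in which each node has one child for each request, answering it.

**Lemma 6.** *There is an accepting schedule iff there is a witness tree.*

*Proof.* An accepting schedule gives a $(k+1)$-solution with at most $\lambda$ landmarks per sketch. Each of its events forms a bag with the sketches of its keys. Since traces contain their landmarks, every request is answered by the bag of some event. Unfolding gives a witness tree.

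Conversely, assign valuations to the nodes of a witness tree. A child answering $(P,t')$ keeps its parent's values on $P$ and takes fresh values elsewhere. Each node thus yields an event. The nodes with a given key $\mathbf c\in\Delta^R$ form a connected subtree whose edges are requests with $P\supseteq R$. So they have the same sketch $\sigma_R$. It admits all their pairs, and each of its landmarks is supplied by an answer. We have obtained a $(k+1)$-solution. Applying Lemma 5 for $j=k,\dots,0$ gives an accepting schedule. ∎

**Lemma 7.** *The existence of a witness tree is decidable in time $2^{K^{O(1)}}$.*

*Proof.* Being a bag depends only on the order of the times. Call a bag a *shape* if its times lie in $[K]$. There are $2^{K^{O(1)}}$ shapes.

Two players, Builder and Spoiler, play the following game. Builder chooses a shape $\beta_0$. In round $r$, Spoiler chooses a request $(P,t')$ of $\beta_r$, with interface $J$. Builder replies with a shape $\beta_{r+1}$ and a strictly increasing map $\iota:J\to T(\beta_{r+1})$. This map must send $t'$ to the time of the new pair, and each $\sigma_R$ with $R\subseteq P$ to the corresponding new sketch. Builder loses if she cannot move.

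A *thread* starts in any round and is a sequence of intervals $[x_r,y_r]$ with endpoints in $T(\beta_r)$. In each step, $[x_{r+1},y_{r+1}]=[\iota(x),\iota(y)]$ for some $x,y\in J$ with $x_r\le x\le y\le y_r$. The step *shrinks* if $[x,y]\ne[x_r,y_r]$. Spoiler wins an infinite play iff some thread shrinks infinitely often. A Büchi automaton with $O(K^2)$ states can guess such a thread, so the game can be solved within the stated time.

If there is a witness tree, Builder wins by following it. A thread then corresponds to a nested sequence of finite intervals of $\mathbb N$, which shrinks only finitely often.

Conversely, fix a finite-memory winning strategy for Builder. Consider the finite graph whose vertices combine a reachable shape and memory state with an interval, and whose edges are thread steps. No cycle contains a shrinking step, for Spoiler could repeat that cycle forever. Hence some number $m$ bounds the number of shrinking steps in every finite thread.

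Unfold the strategy into a tree with shapes $\beta_\nu$. Let $\operatorname{rk}_\nu(x,y)\le m$ be the largest number of shrinking steps in a finite thread that starts with $[x,y]$ at node $\nu$. Call a point of $T(\beta_\nu)$ *inherited* if it lies in the image of the parent's interface. At the root, only the least point counts as inherited. The least point is inherited at every node, since every interface contains the landmark times of $\sigma_\emptyset$.

We assign non-negative rational times $\tau_\nu$ from the root downwards, maintaining

$$\tau_\nu(y)-\tau_\nu(x)\ge K^{1+\operatorname{rk}_\nu(x,y)}\qquad\text{for inherited }x<y.\tag{2}$$

The least point of the root gets time 0. Inherited points keep their times. New points between two consecutive inherited points are spaced evenly. New points after the last inherited point follow at distances $K^{1+m}$.

To verify (2) for a child, let $p<q$ belong to the interface of its request at $\nu$. If $q$ lies after the last inherited point of $\nu$, their distance is at least $K^{1+m}$, which suffices. Otherwise, let $[x,y]$ be the least interval with inherited endpoints that contains $[p,q]$.

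* If $[p,q]=[x,y]$, the rank of its image in the child is at most $\operatorname{rk}_\nu(x,y)$, and (2) carries over.
* Otherwise the step shrinks, so that rank is at most $\operatorname{rk}_\nu(x,y)-1$. The interval $[p,q]$ covers at least a fraction $1/K$ of each gap between consecutive inherited points in $[x,y]$. Thus $\tau_\nu(q)-\tau_\nu(p)\ge K^{\operatorname{rk}_\nu(x,y)}$, as required.

Distinct points of one bag are at least 1 apart. Rounding all times down therefore preserves their order in each bag and yields a witness tree. ∎

*Proof of Theorem 3.* For finite words, add the empty set to the Büchi family of $G_\emptyset$, so that it accepts no infinite word. For infinite words, remove all final letters from $G_\emptyset$. By Lemma 1, non-emptiness is then equivalent to the existence of an accepting schedule. Lemmas 6 and 7 decide this, and $K=(2^kn)^{O(k)}$. ∎

## 5 Deciding Satisfiability of TD-LTL

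It remains to translate the logic. Tuple automata compare values attribute by attribute, whereas a formula follows values wherever they occur. We bridge this difference by repeating each position once for every placement of its values.

**Lemma 8.** *From a TD-LTL formula $\varphi$ of width $m$ with $k$ attributes, one can construct a stuttering tuple automaton $\mathcal D_\varphi$ with $k$ attributes and at most $k^k2^{|\varphi|k^m}$ letters, in time polynomial in this bound. It accepts a finite (infinite) word iff $\varphi$ has a finite (infinite) model. If $\varphi$ is in TD-LTL⁺, then $\mathcal D_\varphi$ is suffix-closed.*

*Proof.* Give position subformulae arity 0, and give each class subformula the length of its quantifier as arity. A position formula used as a class formula is counted in both capacities.

A *type* $\gamma$ consists of a map $\varepsilon:A\to[k]$ and a truth value $\gamma(\psi,\pi)$ for every subformula $\psi$, of arity $r$ say, and every $\pi:[r]\to\varepsilon(A)$. We omit $\pi$ if $r=0$. A type must respect the Boolean connectives and satisfy the following.

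* $\gamma(@_jx,\pi)$ holds iff $\pi(j)=\varepsilon(x)$.
* $\gamma(\mathsf C_{x_1\dots x_r}\psi)=\gamma(\psi,\pi)$, where $\pi(j)=\varepsilon(x_j)$.
* $\gamma(\varphi',\pi)=\gamma(\varphi')$ for position formulae $\varphi'$.
* If $\chi$ is an until or since formula with operands $\psi_1,\psi_2$, then $\gamma(\psi_2,\pi)$ implies $\gamma(\chi,\pi)$, which implies $\gamma(\psi_1,\pi)\lor\gamma(\psi_2,\pi)$.

The types form the alphabet. Call a type *$P$-full* if $P\subseteq\varepsilon(A)$. In $G_P$, a type that is not $P$-full is incident only with a self-loop. It is initial, final and in every Büchi set.

On $P$-full types we impose the usual tableau conditions, for all until and since formulae $\chi$ and all $\pi$ with image exactly $P$. For an until formula, an edge $\gamma\to\gamma'$ requires

$$\gamma(\chi,\pi)\iff\gamma(\psi_2,\pi)\lor\big(\gamma(\psi_1,\pi)\land\gamma'(\chi,\pi)\big).$$

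The implication $\gamma(\chi,\pi)\Rightarrow\gamma(\psi_2,\pi)$ is required of final types and defines a Büchi set. For a since formula, we exchange $\gamma$ and $\gamma'$ in the edge condition and require the implication of initial types. Initial types of $G_\emptyset$ must also satisfy $\gamma(\varphi)$.

The last condition on types makes all graphs reflexive. If $\varphi$ has no $\mathsf S^=$, all types are initial in $G_P$ for $P\neq\emptyset$.

Suppose that $\mathcal D_\varphi$ accepts $(\gamma_0,\mathbf d_0)(\gamma_1,\mathbf d_1)\dots$, and let $\varepsilon_i$ be the map of $\gamma_i$. We may assume that no value occurs in two attributes. Let $w$ have the propositions of $\gamma_i$ and the valuation $\mathbf d_i\circ\varepsilon_i$ at position $i$. By induction on $\psi$,

$$\gamma_i(\psi,\pi)\iff(w,i,\mathbf d_i\circ\pi)\models\psi,$$

where the tuple is omitted for arity 0. Only the temporal case needs an argument. Let $P$ be the image of $\pi$. All types in the class of $\mathbf d_i|_P$ are $P$-full, because $\gamma_i$ is. So this class consists precisely of the positions of $w$ that carry $\mathbf d_i\circ\pi$. The tableau conditions force the correct truth values along it. In particular, $w$ is a model of $\varphi$.

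Conversely, let $w$ be a model with valuations $\mathbf d_i$, and let $V_i$ be the set of values at position $i$. Replace this position by one position for each injection $\kappa:V_i\to[k]$, in any order. The new position holds $v$ in attribute $\kappa(v)$ and fresh values in the remaining attributes. Its type has $\varepsilon=\kappa\circ\mathbf d_i$, and it makes $(\psi,\pi)$ true iff $(w,i,\kappa^{-1}\circ\pi)\models\psi$.

Consider a non-empty class of some $\mathbf c\in\Delta^P$ in the new word. If $\mathbf c$ contains a fresh value, the class is a single position whose type is not $P$-full, and it is accepted. Otherwise $\mathbf c$ is injective. The class contains a position derived from $i$ iff $i$ carries the values of $\mathbf c$, since $\mathbf c^{-1}$ then extends to an injection $V_i\to[k]$. For $\pi$ with image $P$, all these positions record the truth values at $(w,i,\mathbf c\circ\pi)$. The tableau conditions thus hold along the class, and the new word is accepted. It is finite iff $w$ is. ∎

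The alphabet of $\mathcal D_\varphi$ is doubly exponential in the size of the input, and singly exponential for fixed width. Theorem 3 adds one exponential, and Theorem 1 gives matching lower bounds.

**Theorem 4 (Completeness).** *Satisfiability of TD-LTL over finite data words, and of TD-LTL⁺ over infinite data words, is 3ExpTime-complete. For every fixed $m\ge2$, both problems are 2ExpTime-complete for formulae of width at most $m$.*

Both logics are closed under Boolean operations, so the same bounds hold for validity and entailment. Finally, the embedding from Section 3 shows that the undecidability of ND-LTL over finite words depends on its one-step operators.

**Corollary 1.** *Over finite words, satisfiability of ND-LTL without $\mathsf X,\mathsf Y,\mathsf X^=,\mathsf Y^=$ and with all offsets zero is in 3ExpTime, with both future and past navigation allowed. It is in 2ExpTime for tree orders of bounded depth.*
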